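# Learning the Proxy: Optimal Estimation and Inference for the Heterogeneous Treatment Effect from a Censored Trial and Biased Real-world Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative analyses of a randomized trial and real-world data usually reduce each real-world record to a proxy outcome chosen in advance, and absorb the error in a bias function. We assume instead that some unknown proxy is unbiased for the heterogeneous treatment effect. This allows treatment choice and censoring to depend on the survival time itself. We determine the minimax rate in this model, without logarithmic factors, for every relation between the two sample sizes. One estimator attains it adaptively and keeps the trial-only rate when the model fails. For large real-world samples, we also determine the optimal length of honest pointwise confidence intervals. Suppose that the registry is large, and that the proxy is Lipschitz in time and sufficiently smooth in the covariates. A trial of size $n_1$ then gives error $o(n_1^{-3/8})$ and interval length $o(n_1^{-1/3})$, for any fixed number of covariates and any positive smoothness of the effect. In contrast, exact knowledge of the regressions of finitely many prespecified proxies does not improve the trial-only rate.

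**KEY WORDS**: Data fusion; Honest confidence interval; Informative censoring; Minimax rate; Restricted mean survival time; Unmeasured confounding.

## 1 Introduction

The heterogeneous treatment effect (HTE) describes how the benefit of a treatment varies with patient characteristics. A randomized clinical trial (RCT) identifies it, but the attainable accuracy deteriorates quickly with the number of covariates. Real-world data (RWD) are plentiful, but treatment and follow-up depend on factors that are not recorded.

Many methods combine the two sources. Kallus, Puli, and Shalit (2018) corrected an observational estimate by a simple function fitted to the trial. Wu and Yang (2022) and Yang et al. (2025) modeled the discrepancy by a confounding function. Hatt et al. (2022) shared a covariate representation, and Karlsson et al. (2025) used external data to improve trial pseudo-outcomes. Minimax theory is available for a scalar effect (Chen, Zhang, and Ye, 2021), for regressions that differ by a simple offset (Cai and Pu, 2024; Lin and Reimherr, 2024), and for regressions joined by a known link (Xiang, Zhou, and Yang, 2026). In these works, the response in the external sample is given.

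For right-censored outcomes, Mao, Yang, and Wang (2025) estimated the HTE jointly with an omnibus bias function. They noted that this formulation leaves the RWD response free, and they chose the restricted follow-up time. They showed that integration does not increase the asymptotic variance. Their theory leaves open which proxy should be used and how much can be gained.

This paper answers both questions by treating the proxy as an unknown parameter. The difficulty with a fixed proxy is that its bias function can be as rough as the HTE, even when the selection mechanism does not vary with the covariates. Learning the proxy removes this obstacle. We find the exact gain for estimation and, for large registries, the exact and smaller gain for pointwise inference.

Our identifying equation has the form of a nonparametric instrumental variable equation (Newey and Powell, 2003), which also arises in outcome-dependent selection (D'Haultfœuille, 2010). Singh, Sahani, and Gretton (2019) and Meunier et al. (2024) studied two-sample versions under spectral conditions. Dikkala et al. (2020) bounded the projected error through the complexity of the function classes involved. Here the operator is unknown, its spectrum is not prescribed, and the solution need not be identified.

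The proofs use several existing ideas. Smooth kernels have rapidly decaying singular values (Birman and Solomyak, 1977). One singular subspace of a wide matrix can be learned when the other cannot (Florescu and Perkins, 2016; Cai and Zhang, 2018). The final regression is due to Forster and Warmuth (2002), and was applied to pseudo-outcomes by Yang, Kuchibhotla, and Tchetgen Tchetgen (2023). The intervals follow Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 defines the model and Section 3 the procedures. Section 4 states the results, Section 5 evaluates the rates, and Section 6 discusses limitations. All proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Notations: HTE and data structure

Let $X\in[0,1]^p$ be the covariate, $A\in\{0,1\}$ the treatment, $T=T(A)$ the failure time, and $C$ the censoring time. Scale time so that the restriction point is $L=1$. Put $T_L(a)=T(a)\wedge 1$, $Y_L=T\wedge C\wedge1$, and $\widetilde\Delta=1(C\ge T\wedge1)$. Let $S=1$ indicate the RCT and $S=0$ the RWD, with covariate densities $q_1$ and $q_0$. The HTE is
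$$\tau(x)=E\{T_L(1)-T_L(0)\mid X=x,S=1\}.$$

The RCT supplies $n_1$ independent copies of $(X,A,\widetilde\Delta,Y_L)$. Independently, the RWD supply $n_0$ independent copies of $(X,Z)$, where $Z=(A,\widetilde\Delta,Y_L,W)$. The vector $W\in[0,1]^{p'-1}$ contains any further baseline variables in the registry, and is absent when $p'=1$.

The space $\mathcal Z$ of records consists of four copies of $[0,1]^{p'}$, for $Y_L<1$, and two copies of $[0,1]^{p'-1}$, for $Y_L=1$. Each carries Lebesgue measure, and a zero-dimensional cube has mass one. Let $f(z,x)$ be the joint density of $(Z,X)$ in the RWD.

Fix an integer $\ell$ and smoothness indices $0<m_1\le m_0\le\ell$ and $0<r\le\ell$. Write
$$\alpha=m_1/p,\qquad \beta=m_0/p,\qquad \rho=r/p'.$$
For $M$ a power of $2^p$, let $\Phi_M$ be the piecewise polynomials of degree at most $\ell$ on the $M$ dyadic subcubes of $[0,1]^p$. For $K$ a power of $2^{p'}$, let $\Psi_K$ be the corresponding space on $\mathcal Z$, with cubes of side $K^{-1/p'}$. The orthogonal projections on these spaces are $Q_M$ and $\Pi_K$. Define
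$$\|g\|_{(r)}=\|g\|_2+\sup_K K^\rho\|g-\Pi_Kg\|_2 .$$
This norm is bounded by a multiple of the $r$-Hölder norm. When $p'=1$ and $r=1/2$, it is finite for all functions of bounded variation.

Fix a bound $B$, larger than a constant depending on $(p,p',\ell)$. Constants in $\lesssim$ and $\asymp$ depend only on $B$, $\ell$, the dimensions, and the smoothness indices. Throughout, $n_1$ is sufficiently large.

### 2.2 Identifiability and exact proxies

Let $e(x)=P(A=1\mid X=x,S=1)$ and $G_C(t\mid x,a)=P(C\ge t\mid X=x,A=a,S=1)$.

**Assumption 1.** In the RCT, $A\perp\{T(0),T(1)\}\mid X$ and $C\perp T\mid(X,A)$. The functions $e$ and $G_C$ are known, each of $e$, $1-e$ and $G_C(1\mid\cdot)$ is at least $1/B$, and $q_1\le B$.

The trial pseudo-outcome
$$D=\left\{\frac{A}{e(X)}-\frac{1-A}{1-e(X)}\right\}\frac{\widetilde\Delta Y_L}{G_C(Y_L\mid X,A)}$$
then satisfies $|D|\le B^2$ and $E(D\mid X,S=1)=\tau(X)$. Remark 4.1 covers estimated $e$ and $G_C$.

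We call $\phi$ an *exact proxy* if
$$E\{\phi(Z,x)\mid X=x,S=0\}=\tau(x)\quad\text{for all }x. \tag{2.1}$$

**Assumption 2.** We have $f\le B$ and $q_0\ge1/B$. The map $x\mapsto f(\cdot,x)$ into $L_2(\mathcal Z)$ has $m_1$-Hölder norm at most $B$.

**Assumption 3.** There is an exact proxy such that $x\mapsto\phi(\cdot,x)$ has $m_0$-Hölder norm at most $B$ with respect to $\|\cdot\|_{(r)}$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Neither $f$ nor $\phi$ is known, and $f$ need not be smooth in $z$. By the product and quotient rules, $\tau=\int\phi f\,dz/q_0$ has bounded $m_1$-Hölder norm.

The mean model of Mao, Yang, and Wang (2025) corresponds to $\phi=Y_L-\lambda(X)$. To see what else is covered, define
$$\pi_a(t,w,x)=P\{A=a,\ C\ge t\mid T_L(a)=t,W=w,X=x,S=0\}.$$
Its dependence on $t$ expresses both unmeasured confounding and informative censoring. Suppose that $\pi_a>0$ and that the causal HTE in the RWD population is $\tau+\lambda$. Proposition S1 shows that
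$$\phi=\frac{(2A-1)\widetilde\Delta Y_L}{\pi_A(Y_L,W,X)}-\lambda(X) \tag{2.2}$$
is exact. Assumption 3 therefore holds when $1/\pi_a$ and $\lambda$ have the stated smoothness. Sensitivity analysis specifies how selection depends on the outcome (Robins, Rotnitzky, and Scharfstein, 2000). Here that dependence is left unknown.

## 3 Estimation methodology

We use the RWD to construct a linear space of dimension about $d$ that approximates $\tau$ to accuracy $\epsilon$. We then fit the trial in that space.

Let $(\mathcal Tg)(x)=\int g(z)f(z,x)\,dz$. Take powers $N\le d\le M$ of $2^p$ and a dyadic cube $I$ of volume $1/N$. Give $L_2(I)$ the inner product $\langle h,h'\rangle_I=N\int_Ihh'$, and consider
$$\Gamma=(Q_M-Q_d)1_I\mathcal T:\ \Psi_K\longrightarrow(Q_M-Q_d)L_2(I).$$
Split the RWD into $8\iota$ equal batches, where $\iota=\lceil2\ell/p\rceil$. A batch of size $n'$ gives an unbiased estimate $\widehat\Gamma$ through
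$$\langle h,\widehat\Gamma g\rangle_I=\frac N{n'}\sum_i1_I(X_i)h(X_i)g(Z_i).$$

A *pass* at threshold $\delta$ takes $\iota$ fresh pairs of estimates $(\widehat\Gamma,\widehat\Gamma')$. It returns the span of all left singular vectors of the products $\widehat\Gamma\widehat\Gamma'^*$ whose singular values exceed $2\delta^2$. *Screening* consists of four passes, each applied after projecting the estimates on the output of the previous pass. Appendix A combines the screened spaces over $I$ and $K$ into one space $\widehat V$.

To estimate $\tau(x)$, append the point $(x,0)$ to the trial data $(X_i,D_i)$ and fit least squares in $\widehat V$. Multiply the fitted value at $x$ by one minus the leverage of the appended point. This is the Forster–Warmuth fit.

For inference, Appendix A constructs from the RWD a symmetric convex set $\widehat{\mathcal H}$ of possible HTEs. Let $\mathbf w(x)$ attain
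$$\Lambda(x)=\min_{\mathbf w\in\mathbb R^{n_1}}\Big\{\sup_{h\in\widehat{\mathcal H}}\Big|h(x)-\sum_iw_ih(X_i)\Big|+3B^2\|\mathbf w\|\Big\}.$$
The interval is
$$\sum_iw_i(x)D_i\pm\Lambda(x). \tag{3.1}$$

## 4 Asymptotic properties

Define $\operatorname{Risk}(\widehat\tau)=\{E\int(\widehat\tau-\tau)^2q_1\}^{1/2}$, and put
$$R_a(n)=n^{-a/(2a+1)},\qquad \mu=\min(\beta-\alpha,\ \rho+\tfrac12),\qquad \kappa=\alpha-\rho(4\alpha+1).$$
The trial-only rate is $R_\alpha(n_1)$.

**Theorem 4.1.** Uniformly in $n_0\ge1$,
$$\inf_{\widehat\tau}\sup_{\mathcal P}\operatorname{Risk}(\widehat\tau)\asymp\epsilon_*:=R_\alpha(n_1)\wedge\max\Big\{R_{\alpha+\mu}(n_1),\ R_\alpha(n_0),\ (n_1^{\kappa}n_0^{2\rho})^{-1/(2\kappa+1)}\Big\},$$
where the last term is omitted if $\kappa\le0$. The lower bound holds even when the two populations have the same HTE and unmeasured confounding is the only bias.

The first term in the maximum says that the trial behaves as though $\tau$ had $p\mu$ additional derivatives. The second is the cost of regressing a known proxy in the RWD. The third is the cost of finding the relevant directions among many features of the record. It can occur only if $\rho<1/4$.

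When $\kappa\le0$ and $\beta-\alpha\le\rho+1/2$, the maximum reduces to $\max\{R_\beta(n_1),R_\alpha(n_0)\}$. This is the form familiar from transfer learning with a known response and a smooth offset.

The next result removes the need to know the smoothness, and protects against failure of the RWD model.

**Theorem 4.2.** Fix $\underline m>0$. One estimator, depending on $(\underline m,\ell,B)$ but not on $(m_1,m_0,r)$, has the following properties whenever $m_1,r\ge\underline m$.

(i) Its risk over $\mathcal P$ is $O(\epsilon_*)$.

(ii) If Assumption 1 holds and $\tau$ has $m_1$-Hölder norm at most $B$, its risk is $O\{R_\alpha(n_1)\}$ for every law of the RWD.

**Remark 4.1.** Suppose $D$ is replaced by a uniformly bounded pseudo-outcome, with nuisance functions fitted on separate data and conditional mean $\tau+b$. The upper bounds in Theorems 4.1 and 4.2 then acquire only the additive term $O\{(E\int b^2q_1)^{1/2}\}$. For the augmented transformation of Mao, Yang, and Wang (2025), $b$ is their doubly robust remainder.

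Call a family of intervals $\operatorname{CI}(x)$ *honest* if $P\{\tau(x)\in\operatorname{CI}(x)\}\ge0.95$ for every $x$ and every law in $\mathcal P$. Define its length as $\{E\int|\operatorname{CI}(x)|^2q_1(x)\,dx\}^{1/2}$, and put
$$\gamma=\alpha+\frac{2\rho}{2\rho+1}\,\mu .$$

**Theorem 4.3.** For every $n_0$, every honest family has worst-case length $\gtrsim R_\gamma(n_1)$. If $n_0\ge n_1^{3+2/\alpha+1/\rho}$, the intervals (3.1) are honest and have worst-case length $\lesssim R_\gamma(n_1)$.

Pointwise inference thus retains exactly the fraction $2\rho/(2\rho+1)$ of the smoothness gained in estimation. Substitution gives the following consequence for ordinary survival records.

**Corollary 4.1.** Let $p'=r=1$ and $m_0\ge m_1+3p/2$, with $n_0$ as in Theorem 4.3. For every $p$ and every $m_1>0$, the minimax risk is of order $R_{\alpha+3/2}(n_1)=o(n_1^{-3/8})$. The optimal honest length is of order $R_{\alpha+1}(n_1)=o(n_1^{-1/3})$.

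Finally, regressions of prespecified proxies cannot deliver these gains.

**Theorem 4.4.** Fix bounded functions $\psi_1,\ldots,\psi_J$ on $\mathcal Z$. Suppose the RWD sample is replaced by exact knowledge of $q_0$ and of the functions $E\{\psi_j(Z)\mid X=\cdot,S=0\}$. Then the minimax risk and the optimal honest length are both at least $c_JR_\alpha(n_1)$, where $c_J>0$ does not depend on $n_1$. This holds even when $\lambda=0$ and $\pi_a$ does not depend on $x$.

## 5 Numerical illustration

The table gives the exponent $a$ in the rate $n_1^{-a}$ under Corollary 4.1, with $m_1=2$. The last column is the order of $n_0$ at which Theorem 4.1 reaches its best estimation rate. The entries are evaluations of the theorems, not simulations.

| $p$ | Trial only or fixed proxies | Learned proxy: estimation | Learned proxy: intervals | $n_0$ for estimation |
|---|---|---|---|---|
| 2 | 0.333 | 0.417 | 0.400 | $n_1^{1.25}$ |
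| 4 | 0.250 | 0.400 | 0.375 | $n_1^{1.60}$ |
| 10 | 0.143 | 0.386 | 0.353 | $n_1^{2.70}$ |

The product term can determine the rate. Take $\alpha=1$, $\beta=2$, $\rho=1/20$, and $n_0=n_1^{3/2}$. The three terms in the maximum have exponents $0.378$, $0.500$, and $0.360$. The minimax rate is therefore $n_1^{-0.36}$, compared with $n_1^{-1/3}$ for the trial alone.

## 6 Discussion

Learning the proxy moves the cost of many covariates from the trial to the registry. The gain requires $m_0>m_1$. In (2.2), this asks that selection given the potential outcome vary more smoothly with $x$ than the outcome distribution does. The condition is substantive and can fail, for example when selection acts through a latent frailty. Theorem 4.2 protects the point estimator against such a failure.

The interval result is less complete than the estimation result. It uses the stated smoothness bounds and a known trial censoring law. Its condition on $n_0$ is only sufficient, and the optimal length for smaller registries is not determined here. In addition, our model links the populations only through the HTE. Models that equate their whole outcome distributions may allow faster rates.

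## Appendices

Appendix A completes the constructions, and Appendix B lists conditions on their tuning. Appendices C and D contain propositions and lemmas. Appendix E proves the theorems. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### Appendix A: Technical details and notations

#### A.1 Expansion of the proxy

For a dyadic cube $I$, let $b_{I,j}$ be the monomials of degree at most $\ell$ in the coordinates mapping $I$ onto $[0,1]^p$. Set them to zero outside $I$.

The piecewise Taylor polynomial of $\phi$ on cubes of volume $1/N$ has error $O(N^{-\beta})$ in $\|\cdot\|_{(r)}$. The coefficients of a polynomial are fixed linear combinations of its values. Telescoping over $N=1,2^p,\ldots,d$ therefore gives, uniformly in $x$,
$$\phi(\cdot,x)=\sum_{N\le d}\ \sum_{|I|=1/N}\ \sum_jb_{I,j}(x)g_{I,j}+O(d^{-\beta}),\qquad\|g_{I,j}\|_{(r)}\lesssim N^{-\beta}. \tag{S1}$$
The sum may instead start at any level $N_*\le d$. The coefficients at that first level then have norm $O(1)$.

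#### A.2 The learned sieve

Fix $\epsilon\in(0,1]$ and a power $d$ of $2^p$. Put $\zeta=d^{-\alpha}/\epsilon$ and $\eta=\min\{\alpha/4,\rho/(8\alpha+2)\}$. For each level $N\le d$, define
$$\epsilon_N=\epsilon N^{\beta-\eta},\qquad K_1=(\zeta N^{\eta-\beta})^{1/(\rho+1/2)},\qquad K_2=(\zeta N^{\eta-\beta})^{1/\rho}.$$
For each power $K\ge1$ of $2^{p'}$ with $K\le K_2$, let
$$\varpi_K=\max_{K'\in\{1,K_1,K_2\}}\min(K/K',K'/K)^\eta,\qquad\delta=\epsilon_NK^\rho\varpi_K.$$
Then $\sum_K\varpi_K\lesssim1$ and $\epsilon\le\delta\le d^{-\alpha}$. Let $M$ be the smallest power of $2^p$ with $M\ge\delta^{-1/\alpha}$.

For $|I|=1/N$, form $\Gamma$ as in Section 3. If $K\le K_1$, let $V_{I,K}$ be the range of one estimate $\widehat\Gamma$. Otherwise, let it be the output of screening at threshold $\delta$. The same batches serve all pairs $(I,K)$.

Let $\widehat q_0$ be the projection density estimator with order $\epsilon^{-1/\alpha}$ cubes, truncated below at $1/B$. Let $\Phi'_d$ be the analogue of $\Phi_d$ with degree $2\ell$. Define
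$$\widehat V=\widehat q_0^{\,-1}\Big(\Phi'_d+\sum_{I,j,K}b_{I,j}V_{I,K}\Big).$$

#### A.3 The set used for inference

Let $\widehat f$ be the projection density estimator in $\Psi_K\otimes\Phi_M$, now with $K\asymp n_1^{1/\rho}$ and $M\asymp n_1^{1/\alpha}$. For any $\phi$ obeying the norm bound in Assumption 3, put
$$\tau_\phi=\frac{\int\phi f\,dz}{q_0},\qquad\widehat\tau_\phi=\frac{\int\phi\widehat f\,dz}{\max(\int\widehat f\,dz,\,1/B)}.$$
The set $\widehat{\mathcal H}$ consists of all $h$ with $\|h\|_\infty\le1$ and $\|h-\widehat\tau_\phi\|_\infty\le n_1^{-1/2}$ for some such $\phi$.

### Appendix B: Conditions

**Condition S1.** $\zeta\lesssim d^\mu$.

**Condition S2.** $\epsilon^{-2-1/\alpha}\lesssim n_0$ and $n_0\ge8\iota$.

**Condition S3.** $d^{4\alpha+1}\zeta^{1/\rho}\lesssim n_0^2$.

These correspond to the three terms in Theorem 4.1 and are verified in Appendix E. Since $d^{4\alpha+1}\le(d^\alpha)^{4+2/\alpha}$, Condition S2 implies
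$$d^{4\alpha+1}\zeta^{4+2/\alpha}\lesssim n_0^2. \tag{S2}$$

### Appendix C: Propositions

**Proposition S1.** The function (2.2) satisfies (2.1).

*Proof.* On $\{A=a,\widetilde\Delta=1\}$ we have $Y_L=T_L(a)$. Given $\{T_L(a),W,X\}$, this event has probability $\pi_a\{T_L(a),W,X\}$. Hence $1(A=a)\widetilde\Delta Y_L/\pi_a(Y_L,W,X)$ has conditional mean $T_L(a)$. Average given $X$ and subtract the two arms. ∎

All lower bounds use one family of laws. In this family, $M$ and $K$ are arbitrary positive integers.

Let $u_1,\ldots,u_M$ be disjointly supported translates in $[0,1]^p$ of a fixed smooth bump, dilated to width $\asymp M^{-1/p}$. Arrange that $0\le u_j\le1$, with $u_j=1$ on a set of volume $\asymp1/M$.

Similarly, place $K$ disjoint translates of a smooth bump of width $\asymp K^{-1/p'}$ in $\{(t,w)\in[0,1]^{p'}:t<1/2\}$. Choose it bounded by one in absolute value and orthogonal to $1,t,t^2$ for each $w$. Let $v_k$ be the $k$th bump plus its translate by $1/2$ in $t$. Then $\sigma_K:=\|v_k\|_2^2\asymp1/K$.

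For coefficients satisfying
$$|F_{jk}|\le aM^{-\alpha},\qquad|G_k|\le aK^{-\rho},\qquad|G'_j|\le aM^{-\beta},$$
define
$$F=\sum_{j,k}F_{jk}u_jv_k,\qquad G=\operatorname{sgn}(t-\tfrac12)\sum_kG_kv_k+(t-\tfrac12)\sum_jG'_ju_j.$$

**Proposition S2.** For all sufficiently small $a>0$, each such choice gives a law in $\mathcal P$ with uniform covariates and the following properties.

(i) Both populations have HTE
$$\tau=\sum_j\Big(\frac{\sigma_K}4\sum_kF_{jk}G_k+\frac{G'_j}{12}\Big)u_j. \tag{S3}$$

(ii) The RWD are uncensored, with density $(1+F)/4$ on $\{A=1\}$ and $3/4$ on $\{A=0\}$.

(iii) The trial law depends only on $\tau$. The Kullback–Leibler divergence of the trial sample from the one with $\tau=0$ is at most $12n_1\|\tau\|_2^2$.

*Proof.* The vanishing moments and the periodicity of $v_k$ give $\int F\,dt=\int G\,dt=\int FG\,dt=0$.

In the RWD, give $\{T(1),W\}$ the conditional density $(1+F)(1+G)$. Assign $A=1$ with conditional probability $1/\{4(1+G)\}$. Let $T(0)$ be uniform on $[0,1]$ and independent of all these variables. This gives (ii).

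The proxy (2.2) with $\lambda=0$ is $4t(1+G)$ for treated subjects and $-4t/3$ for controls. The coefficient bounds offset the Hölder norms of the dilated bumps, so Assumptions 2 and 3 hold. Formula (S3) follows from the vanishing moments and the identities
$$\int t\operatorname{sgn}(t-\tfrac12)v_k^2=\sigma_K/4,\qquad\int_0^1t(t-\tfrac12)\,dt=1/12.$$

In the trial, let $T(0)$ be uniform and give $T(1)$ the density $1+12\tau(x)(t-1/2)$ on $[0,1]$. This density has mean $1/2+\tau(x)$, and its $\chi^2$ divergence from the uniform is $12\tau(x)^2$. Randomization and censoring cannot increase the divergence. ∎

### Appendix D: Lemmas

**Lemma S1** (Forster and Warmuth, 2002). For a fixed finite-dimensional space $V$, the fit in Section 3 from $n$ trial observations satisfies
$$\operatorname{Risk}(\widehat\tau)^2\le\inf_{h\in V}\int(h-\tau)^2q_1+\frac{2B^4\dim V}{n+1}.$$

*Proof.* Fit least squares to $n+1$ observations, with residuals $r_i$ and leverages $l_i$. When observation $i$ is predicted from the others by the stated rule, the error is $(1-l_i)r_i+l_i(2-l_i)D_i$. Since $(1-l_i)^2+l_i(2-l_i)=1$, Cauchy–Schwarz bounds its square by $r_i^2+2l_iB^4$. Sum over $i$, use exchangeability and $\sum l_i\le\dim V$, and subtract $E\{D-\tau(X)\}^2$. ∎

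The next lemma is the main step in the estimation bound. It uses only second moments.

**Lemma S2.** Let $\Gamma$ map a $J$-dimensional Hilbert space to an $m$-dimensional one. Let $\widehat\Gamma_i=\Gamma+\Xi_i$ be independent, with $E\langle h,\Xi_ig\rangle^2\le s^2\|h\|^2\|g\|^2$ for all $h,g$. Suppose that, for some $U\ge1$,
$$\|\Gamma\|_{\rm HS}\lesssim U\delta,\qquad ms^2\lesssim\delta^2,\qquad\theta:=\frac{mJs^4}{\delta^4}\lesssim1,\qquad U^2\Big(\frac{U^2s^2}{\delta^2}\Big)^\iota\lesssim1.$$
Then screening returns a space $V$ such that, for every fixed $g$,
$$E\dim V\lesssim U^2+m\theta^4,\qquad E\operatorname{dist}^2(\Gamma g,V)\lesssim\delta^2\|g\|^2.$$

*Proof.* For fixed vectors $g,h$ and a fixed operator $O$, summation over orthonormal bases gives
$$E\|\Xi_ig\|^2\le ms^2\|g\|^2,\qquad E\|O\Xi_i^*h\|^2\le s^2\|O\|_{\rm HS}^2\|h\|^2. \tag{S4}$$
Write $\Gamma=\Gamma_++\Gamma_-$, where $\Gamma_+$ contains the singular values exceeding $\delta$. Its rank $k$ satisfies $k\le m$ and $k\lesssim U^2$. Let $V_1$ be the space obtained from the single product $\widehat\Gamma_1\widehat\Gamma_2^*$.

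*Dimension.* Apart from an operator of rank at most $2k$, this product equals $\Gamma_-\Gamma_-^*+\Omega$, where
$$\Omega=\Gamma_-\Xi_2^*+\Xi_1\Gamma_-^*+\Xi_1\Xi_2^*.$$
Since $\|\Gamma_-\Gamma_-^*\|\le\delta^2$, Weyl's inequality gives $\dim V_1\le2k+\|\Omega\|_{\rm HS}^2/\delta^4$. By (S4) and independence,
$$E\|\Omega\|_{\rm HS}^2\lesssim ms^2U^2\delta^2+m^2Js^4.$$
Thus $E\dim V_1\lesssim U^2+m\theta$. The same bound holds for a whole pass.

*Approximation.* Let $P_+$ project on the range of $\Gamma_+^*$. Replacing $g$ by $P_+g$ costs at most $\delta\|g\|$, so assume $g=P_+g$. There is a fixed $h$ with $\Gamma^*h=g$ and $\|h\|\le\|g\|/\delta$. Set $g_1=-P_+\Xi_2^*h$. Then
$$\widehat\Gamma_1\widehat\Gamma_2^*h=\Gamma(g-g_1)+\Xi_1g+\Gamma_-\Xi_2^*h+\Xi_1\Xi_2^*h.$$
The left side lies within $2\delta^2\|h\|\le2\delta\|g\|$ of $V_1$. By (S4) and $\|\Gamma_-\|_{\rm HS}^2\le m\delta^2$, the last three terms have second moments at most $ms^2\|g\|^2$, $ms^2\|g\|^2$, and $\theta\delta^2\|g\|^2$. Hence
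$$E\operatorname{dist}^2\{\Gamma(g-g_1),V_1\}\lesssim\delta^2\|g\|^2,\qquad E\|g_1\|^2\le\frac{ks^2}{\delta^2}\|g\|^2\lesssim\|g\|^2.$$

Condition on the first pair and repeat this argument for $g_1$ with the second pair, and so on. After $\iota$ pairs, the part of $\Gamma g$ not yet approximated is $\Gamma g_\iota$. It satisfies
$$E\|\Gamma g_\iota\|^2\lesssim U^2\delta^2(ks^2/\delta^2)^\iota\|g\|^2\lesssim\delta^2\|g\|^2.$$
This proves the approximation bound for one pass.

*Further passes.* Given the previous output, of dimension $m'\le m$, the projected operators satisfy the same hypotheses. The next output has conditional expected dimension $O(U^2+m'\theta)$, and adds $O(\delta^2\|g\|^2)$ to the expected squared distance. Four passes give the result. ∎

**Lemma S3.** If $\zeta\lesssim d^\mu$ and $k_N=(\zeta N^{\eta-\beta})^{1/(\rho+1/2)}$, then $\sum_{N:k_N\ge1}Nk_N\lesssim d$, where $N$ ranges over powers of $2^p$.

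*Proof.* Let $\mu'=\min(\beta-\alpha/2,\rho+1/2)\ge\mu$. When $k_N\ge1$,
$$k_N\le(\zeta N^{\eta-\beta})^{1/\mu'}\lesssim dN^{-(\beta-\eta)/\mu'}.$$
The exponent $(\beta-\eta)/\mu'$ exceeds one because $\eta\le\alpha/4$. ∎

**Lemma S4.** Under Assumptions 2–3 and Conditions S1–S3,
$$E\dim\widehat V\lesssim d,\qquad E\inf_{h\in\widehat V}\|h-\tau\|_2^2\lesssim\epsilon^2.$$

*Proof. Step 1: one block.* Fix $I$ and $K\le K_2$. Taylor approximation of the kernel $f$ gives, for every resolution $M'\ge N$,
$$\|(\operatorname{Id}-Q_{M'})1_I\mathcal T\|_{\rm HS}\lesssim M'^{-\alpha}. \tag{S5}$$
Put $U=d^{-\alpha}/\delta\ge1$. Then $\|\Gamma\|_{\rm HS}\lesssim U\delta$ and $M\asymp dU^{1/\alpha}$. In the notation of Lemma S2, $J\lesssim K$ and $m\lesssim M/N$. Since $f\le B$, we may take $s^2\asymp N/n_0$. Condition S2 and $\delta\ge\epsilon$ give
$$s^2/\delta^2\lesssim N/M,\qquad ms^2\lesssim\delta^2. \tag{S6}$$

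If $K\le K_1$, then $\dim V_{I,K}\lesssim K$, and (S4) gives
$$E\operatorname{dist}^2(\Gamma g,V_{I,K})\lesssim\delta^2\|g\|_2^2,\qquad g\in\Psi_K. \tag{S7}$$

Now let $K_1<K\le K_2$. From $\varpi_K\ge(K_1/K)^\eta$ and $\eta\le\rho/2$,
$$U^2=K_1^{2\rho+1}K^{-2\rho}\varpi_K^{-2}\le K_1(K_1/K)^\rho. \tag{S8}$$
Lemma S3 gives $K_1\lesssim d/N$. By (S6), $U^2s^2/\delta^2\lesssim d/M\asymp U^{-1/\alpha}$. Since $\iota\ge2\alpha$, the last hypothesis of Lemma S2 holds.

To bound $\theta$, put $y=K_2/K$ and $\varsigma=\max(1/\rho,4+2/\alpha)$. Then $U\le y^{\rho+\eta}$ and $\zeta=N^{\beta-\eta}(Ky)^\rho$. Condition S3 and inequality (S2) give
$$\frac{d^{4\alpha+1}}{n_0^2}\lesssim\zeta^{-\varsigma}\le N^{-3/2}K^{-1}y^{-\rho(4+2/\alpha)}.$$
Using $\eta(4+1/\alpha)\le\rho/(2\alpha)$, we obtain
$$\theta\lesssim NKU^{4+1/\alpha}\,\frac{d^{4\alpha+1}}{n_0^2}\lesssim N^{-1/2}y^{-\rho/(2\alpha)}. \tag{S9}$$
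Lemma S2 therefore applies, and (S7) holds for this block too.

*Step 2: total dimension.* We have $Nm\lesssim M\lesssim dy^{3\rho/(2\alpha)}$. By (S9),
$$Nm\theta^4\lesssim dN^{-2}y^{-\rho/(2\alpha)},$$
which sums over $(N,K)$ to $O(d)$. The terms (S8) and the blocks with $K\le K_1$ contribute $O(K_1)$ per cube, and cubes with $K_1<1$ have no blocks. Lemma S3 bounds the total by $O(d)$. Also $\dim\Phi_d'\lesssim d$.

*Step 3: total error.* If $\|g\|_{(r)}\le1$, write $g=\sum_Kg_K$ with $g_K\in\Psi_K$ and $\|g_K\|_2\lesssim K^{-\rho}$. We approximate $1_I\mathcal Tg$ in $1_I\Phi_d+\sum_KV_{I,K}$, measuring root mean squared error in $\|\cdot\|_I$.

By (S5) and (S7), a term with $K\le K_2$ contributes $O(\delta K^{-\rho})=O(\epsilon_N\varpi_K)$. By (S5), all terms with $K>K_2$ together contribute $O(d^{-\alpha}K_2^{-\rho})=O(\epsilon_N)$. The total is $O(\epsilon_N)$.

Apply this to each coefficient in (S1). The cubes of level $N$ are disjoint, so that level contributes $O(N^{-\beta}\epsilon_N)=O(\epsilon N^{-\eta})$ to the error in $q_0\tau=\int\phi f\,dz$. These contributions sum to $O(\epsilon)$. The remainder $d^{-\beta}$ is $O(\epsilon)$ by Condition S1.

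Finally, $E\|\widehat q_0-q_0\|_2^2\lesssim\epsilon^2+\epsilon^{-1/\alpha}/n_0\lesssim\epsilon^2$. The claim follows from
$$\|h/\widehat q_0-\tau\|_2\le B\|h-q_0\tau\|_2+B\|\widehat q_0-q_0\|_2.\qquad∎$$

**Lemma S5.** Suppose Assumption 2 holds. Let $d$ be a power of $2^p$ and $\nu=d^{-\alpha-\mu}$. Take arbitrary points $x_1,\ldots,x_n$. Suppose that each of $h_1,\ldots,h_n$ is within $O(\nu)$ in supremum norm of some $\tau_\phi$ from Appendix A.3, and that $\sum_jh_i(x_j)^2\lesssim1$ for every $i$. Then
$$\sum_ih_i(x_i)^2\lesssim d+nd^{-2\gamma}.$$

*Proof.* Put $K_0=d^{\mu/(\rho+1/2)}\in[1,d]$, so that $\nu K_0^{1/2}=d^{-\gamma}$. Choose a level $N_*\le d$ with $N_*\asymp d/K_0$. Work in one cube $I_*$ of that level, and let $n_I$ count the points in a cube $I$.

Let $f^\circ(x)$ be the remainder of $f(\cdot,x)/q_0(x)$ after piecewise Taylor approximation on $d$ cubes. Then $\|f^\circ(x)\|_2\lesssim d^{-\alpha}$. Start (S1) at level $N_*$. Since $d^{-\beta}\le\nu$, on $I_*$ each $h_i$ equals an element of $\Phi'_d$ plus
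$$\sum_{N_*\le N\le d}\ \sum_{I\subset I_*,\,|I|=1/N}\ \sum_jb_{I,j}(x)\langle g_{I,j},f^\circ(x)\rangle+O(\nu).$$

For a cube $I$ and a number $k\ge1$, let $\mathcal E$ be spanned by $\Psi_K$, with $K\asymp k$, and the leading $\lceil k\rceil$ eigenvectors of $\sum_{x_j\in I}f^\circ(x_j)\otimes f^\circ(x_j)$. The remaining eigenvalues are at most the trace divided by $k$. If $\|g\|_{(r)}\le1$, its component $g^\perp$ orthogonal to $\mathcal E$ has norm $O(k^{-\rho})$. Hence
$$|\langle g^\perp,f^\circ(x)\rangle|\lesssim d^{-\alpha}k^{-\rho},\qquad\sum_{x_j\in I}\langle g^\perp,f^\circ(x_j)\rangle^2\lesssim n_Id^{-2\alpha}k^{-2\rho-1}.$$
For $k<1$, both bounds hold with $\mathcal E=\{0\}$.

Take $k=K_0$ at level $N_*$, and $k=(d^\mu N^{\eta-\beta})^{1/(\rho+1/2)}\le K_0$ at finer levels. The first level leaves root mean squared error $O(\nu)$ over the points and uniform error $O(d^{-\gamma})$. A finer level leaves the same errors multiplied by $N^{-\eta}$.

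By Lemma S3, the retained functions and $1_{I_*}\Phi'_d$ span a space $V$ of dimension $O(d/N_*)=O(K_0)$. This space does not depend on $i$. We have thus written $h_i=h_i'+h_i''$ on $I_*$, with
$$h_i'\in V,\qquad|h_i''|\lesssim d^{-\gamma},\qquad\sum_{x_j\in I_*}h_i''(x_j)^2\lesssim n_{I_*}\nu^2.$$

Let $l_i$ be the leverages of $V$ at the points in $I_*$. Then
$$h_i'(x_i)^2\le l_i\sum_{x_j\in I_*}h_i'(x_j)^2\lesssim l_i(1+n_{I_*}\nu^2).$$
Since $\sum l_i\lesssim K_0$, this cube contributes $O(K_0+n_{I_*}d^{-2\gamma})$. Sum over the $N_*$ cubes. ∎

### Appendix E: Proofs

#### E.1 Proof of Theorem 4.1

*Upper bound.* If $\epsilon_*=R_\alpha(n_1)$, apply Lemma S1 to $\Phi_d$ with $d\asymp n_1^{1/(2\alpha+1)}$.

Otherwise $n_0>n_1$. Take $\epsilon=\epsilon_*$, and let $d$ be the largest power of $2^p$ not exceeding $n_1\epsilon^2$. Then $\zeta\ge1$. The bounds $\epsilon\ge R_{\alpha+\mu}(n_1)$ and $\epsilon\ge R_\alpha(n_0)$ give Conditions S1 and S2. Moreover,
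$$d^{4\alpha+1}\zeta^{1/\rho}=(d^{-\kappa}/\epsilon)^{1/\rho}\asymp(n_1^\kappa\epsilon^{2\kappa+1})^{-1/\rho}. \tag{S10}$$
If $\kappa>0$, the third term of the maximum gives Condition S3. If $\kappa\le0$, then $1/\rho\le4+1/\alpha$, and inequality (S2) gives it. Apply Lemma S1 conditionally on the RWD, followed by Lemma S4. The squared risk is $O(\epsilon^2+d/n_1)=O(\epsilon^2)$.

*Lower bound.* For $M\ge32$, the Varshamov–Gilbert lemma gives at least $2^{M/8}$ vectors in $\{-1,1\}^M$ with pairwise Hamming distances at least $M/8$. Together with Fano's inequality (Tsybakov, 2009, Chapter 2), it yields the following criterion.

Suppose that laws indexed by $\omega\in\{-1,1\}^M$ have Kullback–Leibler divergence at most $M(\log2)/32$ from a common law, and that
$$\|\tau_\omega-\tau_{\omega'}\|_2^2\gtrsim\epsilon^2\|\omega-\omega'\|^2/M.$$
Then the minimax risk is $\gtrsim\epsilon$. Each law may be a mixture of laws with the same HTE.

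We use Proposition S2 four times, with $M\ge32$ and all unspecified coefficients zero. In each case, (S3) gives the separation and the divergence is $O(a^2M)$. It then suffices to fix $a$ small.

*Case 1.* Take $G'_j=aM^{-\beta}\omega_j$ and $M\asymp n_1^{1/(2\beta+1)}$. The RWD law is fixed, and the trial divergence is $O(a^2n_1M^{-2\beta})$. This gives the lower bound $R_\beta(n_1)$.

*Case 2.* Let $K=M\asymp n_1^{1/(2\alpha+2\rho+2)}$ be a power of two, and let $H$ be a Hadamard matrix of order $M$. Take $F_{jk}=aM^{-\alpha}H_{jk}$ and $G_k=aM^{-\rho}\omega_k$. The RWD law is again fixed. Since $H^{\rm T}H=M\operatorname{Id}$,
$$\|\tau_\omega-\tau_{\omega'}\|_2^2\asymp a^4M^{-2\alpha-2\rho-1}\|\omega-\omega'\|^2/M,$$
and $\|\tau_\omega\|_2^2\asymp a^4M^{-2\alpha-2\rho-1}$. This gives $R_{\alpha+\rho+1/2}(n_1)$. Cases 1 and 2 together give $R_{\alpha+\mu}(n_1)$.

*Case 3.* Take $K=1$, $F_{j1}=aM^{-\alpha}\omega_j$, $G_1=a$, and $M\asymp(n_0+n_1)^{1/(2\alpha+1)}$. The divergence from the law with $F=0$ is $O\{a^2(n_0+n_1)M^{-2\alpha}\}$. This gives $R_\alpha(n_0+n_1)\asymp R_\alpha(n_1)\wedge R_\alpha(n_0)$.

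*Case 4.* Let $\kappa>0$, and let $\epsilon$ be the minimum of $R_\alpha(n_1)$ and the product term. If $n_1\epsilon^2<1$, Case 2 suffices. Otherwise choose $M\asymp n_1\epsilon^2$ and $K\asymp(M^{-\alpha}/\epsilon)^{1/\rho}$. This choice of $K$ is possible because $\epsilon\le R_\alpha(n_1)$. As in (S10), $n_0^2\lesssim M^{4\alpha+1}K$.

For independent uniform signs $\xi_k$, take
$$F_{jk}=aM^{-\alpha}\omega_j\xi_k,\qquad G_k=aK^{-\rho}\xi_k.$$
By (S3), $\tau_\omega$ equals $\sum_j\omega_ju_j$ times a number of order $a^2\epsilon$, and does not depend on $\xi$. The trial divergence is $O(a^4M)$.

Average the law of the RWD sample over $\xi$. Relative to the law with $F=0$, the product of the one-observation likelihood ratios for $\xi$ and $\xi'$ has mean
$$1+c\,a^2M^{-2\alpha}K^{-1}\sum_k\xi_k\xi'_k$$
for a fixed $c\in[0,1]$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, the divergence of the mixture is at most
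$$\log(1+\chi^2)\le\frac{a^4n_0^2M^{-4\alpha}}{2K}\lesssim a^4M.$$
This gives the lower bound $\epsilon$. The largest of the four bounds is of order $\epsilon_*$. ∎

#### E.2 Proof of Theorem 4.2 and Remark 4.1

Using half of the trial, fit every space $\Phi_d$ with $d\le n_1$. If $n_0\ge8\iota$, also fit $\widehat V$ for every such $d$, every dyadic $\epsilon\in[1/n_1,1]$, and every triple of smoothness indices with $m_1\le m_0$ on a grid of mesh $1/\log n_1$ in $[\underline m,\ell]^3$. There are $O(\log^5n_1)$ candidates.

Apply the Forster–Warmuth fit in their span to the other half. By Lemma S1, its squared risk exceeds that of the best candidate by at most $O(\log^5n_1/n_1)$. This is negligible because $\epsilon_*\ge R_{\ell/p}(n_1)$. The spaces $\Phi_d$ give (ii), and also (i) when $\epsilon_*=R_\alpha(n_1)$.

In the remaining case, round the true indices and $\epsilon_*$ down to the grids, and take $d$ from E.1. The approximation bounds used in Lemma S4 remain valid. The powers of $d$ and $\epsilon$ in Conditions S1–S3 change by bounded factors. The constants of that lemma are uniform over the grid, because the exponents in its geometric sums stay bounded away from zero. This proves (i).

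For Remark 4.1, condition on the nuisance fits, apply Lemma S1 with regression function $\tau+b$, and use the triangle inequality. ∎

#### E.3 Proof of Theorem 4.3

Put $\epsilon=R_\gamma(n_1)$, and choose a power $d$ of $2^p$ with $d\asymp n_1\epsilon^2$. Then $d^{-\gamma}\asymp\epsilon$. Use $K_0$ and $\nu$ from Lemma S5, and note that $n_1\nu^2\asymp d/K_0\ge1$.

*Upper bound.* With $M$ and $K$ from Appendix A.3, equivalence of norms for polynomials gives
$$E\sup_x\|\widehat f(\cdot,x)-E\widehat f(\cdot,x)\|_2^2\lesssim M^2K/n_0\lesssim n_1^{-3}.$$
The bias of $\int\phi\widehat f\,dz$ is uniformly $O(M^{-\alpha}+K^{-\rho})=O(1/n_1)$, and the same holds for $\int\widehat f\,dz$. By Markov's inequality, with probability at least $1-1/n_1$,
$$\sup_\phi\|\widehat\tau_\phi-\tau_\phi\|_\infty\lesssim1/n_1.$$
On this event $\tau\in\widehat{\mathcal H}$, and every member of $\widehat{\mathcal H}$ lies within $2n_1^{-1/2}\lesssim\nu$ of some $\tau_\phi$. Hoeffding's inequality, given the RWD and the trial covariates, shows that (3.1) has noncoverage probability at most $2e^{-9/2}+1/n_1<0.05$.

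Apply the minimax theorem to the closure of $\{(h(x),h(X_1),\ldots,h(X_{n_1})):h\in\widehat{\mathcal H}\}$, which is compact, convex, and symmetric. It gives
$$\Lambda(x)=\sup\Big\{h(x):h\in\widehat{\mathcal H},\ \sum_ih(X_i)^2\le9B^4\Big\}.$$

Add an independent covariate $X_{n_1+1}$ with density $q_1$. Let $\Lambda_i$ be the half-length at $X_i$ computed from the other $n_1$ covariates. Choose $h_i\in\widehat{\mathcal H}$ with $h_i(X_i)\ge\Lambda_i/2$ and $\sum_{j=1}^{n_1+1}h_i(X_j)^2\le9B^4+1$.

On the event above, Lemma S5 gives $\sum_i\Lambda_i^2\lesssim d+n_1\epsilon^2$. Off that event, $\Lambda_i\le1$. By exchangeability,
$$E\int\Lambda^2q_1\lesssim d/n_1+\epsilon^2+1/n_1\lesssim\epsilon^2.$$

*Lower bound.* We need $M\asymp d$, $K\asymp K_0$, and an $M\times K$ matrix $H$ with entries in $[-1,1]$ such that
$$\sum_kH_{jk}^2\ge K/4,\qquad\Big|\sum_kH_{ik}H_{jk}\Big|\lesssim K^{1/2}\quad(i\ne j).$$
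If $\mu=\rho+1/2$, take $K=M$ a power of two and $H$ Hadamard, so that the cross products vanish. If $\mu=0$, take $K=1$ and $H_{j1}=1$.

In the remaining case, take $K$ an odd prime. Then $M\le K^{k_0}$ for a fixed integer $k_0$. Choose distinct monic polynomials $P_1,\ldots,P_M$ over $\mathbb F_K$, of degree $k_0+1$ and with zero constant term. Put $H_{jk}=\cos\{2\pi P_j(k)/K\}$. Weil (1948) proved that
$$\Big|\sum_{k\in\mathbb F_K}e^{2\pi\sqrt{-1}P(k)/K}\Big|\le(\deg P-1)K^{1/2}\qquad\text{when }1\le\deg P<K.$$
Applying this to $P_i+P_j$, and to $P_i-P_j$ for $i\ne j$, gives both properties.

In Proposition S2, fix $F_{jk}=aM^{-\alpha}H_{jk}$. This fixes the RWD law. The null law has $G=0$, and hence $\tau=0$. For alternative $j$, take
$$G_k=aK^{-\rho}H_{jk},\qquad G'_j=0,\qquad G'_i=-3\sigma_K\sum_kF_{ik}G_k\quad(i\ne j).$$
In the Hadamard case, all $G'_i$ vanish. In the other cases $\mu=\beta-\alpha$, so
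$$|G'_i|\lesssim a^2M^{-\alpha}K^{-\rho-1/2}\asymp a^2M^{-\beta}.$$
The alternative therefore belongs to $\mathcal P$ for small $a$.

By (S3), its HTE is $u_j$ times a number of order $a^2\epsilon$. Its divergence from the null is $O(a^4n_1\epsilon^2/M)=O(a^4)$. By Pinsker's inequality, the total variation distance is at most $1/2$ for small $a$.

We finish with the two-point argument of Low (1997). Wherever $u_j(x)=1$, an honest interval contains both the null and the alternative value of $\tau(x)$ with null probability at least $0.4$. The set of such $x$, over all $j$, has volume bounded away from zero. The length under the null is therefore $\gtrsim\epsilon$. ∎

#### E.4 Proof of Theorem 4.4

Take $K=J+1$ in Proposition S2. There is a vector $\xi$ with $\max_k|\xi_k|=1$ such that $\sum_k\xi_kv_k$ is orthogonal to every $\psi_j$ on the cube of uncensored treated records. Let $M\asymp n_1^{1/(2\alpha+1)}$, and set
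$$F_{jk}=aM^{-\alpha}\omega_j\xi_k,\qquad G_k=aK^{-\rho}\xi_k,\qquad G'_j=0.$$
The selection probabilities do not depend on $x$, and the supplied regressions do not depend on $\omega$. By (S3), $\tau_\omega$ equals $\sum_j\omega_ju_j$ times a number of order $a^2M^{-\alpha}$, with constants now depending on $J$.

For $\omega\in\{-1,1\}^M$, the trial divergence is $O(a^4M)$. The criterion in E.1 gives the risk bound. For intervals, compare $\omega=0$ with each coordinate vector. Each divergence is $O(a^4)$, so the last paragraph of E.3 gives the length bound. ∎
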